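# A short proof of risk and parameter convergence for logistic regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Ji and Telgarsky showed that gradient descent for logistic regression, on arbitrary data, converges to a point within one subspace and converges in direction within the orthogonal complement. This note gives a short, self-contained proof. Convergence in direction comes from one linear inequality satisfied by the gradient. Summing the inequality handles the gradient descent iterates, and evaluating it once handles the norm-constrained optima. The argument treats the logistic and exponential losses together, needs no warm start, and allows constant step sizes. It also improves the squared directional error from $O(\ln\ln t/\ln t)$ to $O(1/\ln t)$. A short proof of the companion bound for stochastic gradient descent is included.

## 1 Overview

Write $z:=yx\in\mathbb R^d$ for a labeled example $(x,y)$, and assume $|z|\le1$ in the Euclidean norm. The population and empirical risks of a predictor $w$ are

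$$
\mathcal R(w):=\mathbb E\,\ell(-\langle z,w\rangle)
\qquad\text{and}\qquad
R(w):=\frac1n\sum_{i=1}^n\ell(-\langle z_i,w\rangle),
$$

where $\ell$ is either $\ell_{\log}(r):=\ln(1+e^r)$ or $\exp$. Both methods studied here start at $w_0=0$ and set $w_{j+1}:=w_j-\eta_jg_j$ with $\eta_j\in[0,1]$. Gradient descent (GD) takes $g_j=\nabla R(w_j)$, while stochastic gradient descent (SGD) takes the gradient of the loss on a fresh example.

The goal is to reprove the two theorems of Ji and Telgarsky (2018), henceforth JT. The first concerns SGD.

**Theorem 1.1 (Consequence of Theorem 2.1).** Let $\ell=\ell_{\log}$, and let some unit vector $\bar u$ satisfy $\langle z,\bar u\rangle\ge\gamma>0$ almost surely. For $t\ge2$, SGD with $\eta_j=1$ has $|w_t|=O(\ln t)$, and with probability at least $1-\delta$,

$$
\mathcal R\Big(\frac1t\sum_{j<t}w_j\Big)=O\Big(\frac{\ln(t)^2+\ln(t)\ln(1/\delta)}{t}\Big).
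$$

The second, and main, theorem concerns GD and does not assume separability. Let $\bar w_t$ minimize $R$ over the ball $\{w:|w|\le|w_t|\}$.

**Theorem 1.2 (Consequence of Theorems 3.1, 3.2 and 3.4).** Run GD on any sample, with either loss, and let $t\ge2$.

1. **(Risk.)** For all step sizes $\eta_j\le1$,
$$
R(w_t)-\inf R=O\Big(\frac1t+\frac{\ln(t)^2}{\sum_{j<t}\eta_j}\Big).
$$

2. **(Parameters.)** The sample determines a subspace $S$ and, together with the loss, a point $\bar v\in S$. Let $\Pi_S$ and $\Pi_\perp$ be the orthogonal projections onto $S$ and $S^\perp$. If $1/\sqrt{j+1}\le\eta_j\le1$, then each $w\in\{w_t,\bar w_t\}$ satisfies
$$
|\Pi_Sw|=O(1)\qquad\text{and}\qquad|\Pi_Sw-\bar v|^2=O\Big(\frac{\ln(t)^2}{\sqrt t}\Big).
$$
If some example lies outside $S$, the sample also determines a unit vector $\bar u\in S^\perp$, and
$$
|\Pi_\perp w|=\Theta(\ln t)\qquad\text{and}\qquad\Big|\frac w{|w|}-\bar u\Big|^2=O\Big(\frac1{\ln t}\Big).
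$$

JT prove part 2 for $\eta_j=1/\sqrt{j+1}$ and large $t$, with an extra factor $\ln\ln t$ in the last bound. They write $|\Pi_Sw_t|=\Theta(1)$. The lower bound in that notation holds for large $t$ exactly when $\bar v\ne0$, since $\Pi_Sw_t\to\bar v$.

Most of JT's work goes into convergence in direction, and that is where the present proof differs. Decompose a predictor orthogonally as $w=v+a\bar u+b$, with $v\in S$. Deleting $b$ and increasing $a$ by a fixed constant $C$ turns out not to increase the risk. By convexity,

$$
\langle-\nabla R(w),b\rangle\le C\,\langle-\nabla R(w),\bar u\rangle .
$$

Along GD this sums to $|b|^2\le2Ca+2$. At $\bar w_t$, where the negative gradient points along $\bar w_t$, it reads $|b|^2\le Ca$. In both cases $|b|$ is at most of order $\sqrt a$, so the direction converges.

This replaces the following components of JT's proof:

- the Fenchel–Young estimate;
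- the contraction of $R-\inf R$, with its two-case gradient bound;
- the warm start that makes $\ell_{\log}$ resemble $\exp$, and the tuning of its length;
- the perceptron-style bound on $|\Pi_\perp w_t|$.

No result of JT is assumed. The material is arranged as follows.

**SGD (Section 2).** A pathwise bound on the observed losses is followed by Markov's inequality.

**Structure and risk (Sections 3.1 and 3.2).** The space $S$ is the largest subspace inside the cone generated by the examples. One standard estimate then bounds both the risk and the norm of the iterates.

**Parameters (Section 3.3).** This section contains the new argument in full.

**Open problems (Section 4) and appendices.** Two questions close the note. The appendices hold the remaining proofs.

### 1.1 Related work

The closest argument is due to Ji, Dudík, Schapire and Telgarsky (2020). For general losses and data, they show that GD and the regularization path share a limiting direction whenever either has one. They compare $w$ with $\Pi_Sw+(1+\alpha)|\Pi_\perp w|\bar u$ once the excess risk is small, and then let $\alpha\to0$, which gives no rate. The idea of moving $w$ onto the ray with $\Pi_Sw$ held fixed, and then using convexity, is theirs. They also use the collinearity of $\bar w_t$ and its gradient. For separable data, a comparison with the maximum margin ray involving a constant of order $\ln(n)/\gamma$ appears in arXiv:2612.14387 (Appendix B.1).

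The change made here is to place the comparison point at $\langle w,\bar u\rangle+C$ along the ray. This position is affine in $w$, so the resulting inequality telescopes directly in discrete time. It is also valid from the first step.

Tracking the component orthogonal to $\bar u$ is familiar for separable data (Ji and Telgarsky, 2019, 2021; Wu et al., 2023). Under nondegeneracy conditions on the support vectors that component stays bounded, which recovers the faster squared rate $O(1/\ln(t)^2)$ of Soudry et al. (2018). Ji and Telgarsky (2021) also treat all separable samples through mirror descent in the dual. A later version of JT obtains the rate $O(1/\ln t)$ for the exponential loss on separable data.

The partition of the sample originates in boosting (Mukherjee et al., 2011; Telgarsky, 2012). It is rederived here by elementary convex geometry, including the classical description of the margin as a distance to a convex hull. The risk proof is JT's, with a shorter proof of descent. The SGD proof keeps a negative term which JT discard in their eq. (A.3), and then applies the usual exponential moment method. That technique is standard and no novelty is claimed for it; see Shamir (2021), Telgarsky (2022) and Wu et al. (2024) for related bounds.

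## 2 Stochastic gradient descent on separable distributions

In this section $\ell=\ell_{\log}$, the examples $z_0,z_1,\dots$ are i.i.d., and a unit vector $\bar u$ satisfies $\langle z_j,\bar u\rangle\ge\gamma>0$ almost surely. Put $f_j(w):=\ell(-\langle z_j,w\rangle)$, so that $g_j=\nabla f_j(w_j)$.

**Theorem 2.1.** Fix $t\ge1$ and let $L:=\ln(t)/\gamma$. Then $|w_t|\le2L+2$ almost surely, and with probability at least $1-\delta$,

$$
\sum_{j<t}\eta_j\mathcal R(w_j)\le2L^2+4+(4L+6)\ln(1/\delta).
$$

This implies JT's Theorem 2.1, and gives Theorem 1.1 by convexity of $\mathcal R$. The proof, in Appendix A, has two steps.

1. Expanding $|w_{j+1}-L\bar u|^2$ bounds the iterates and the total observed loss together.
2. An exponential moment transfers the bound from observed losses to their conditional means.

## 3 Gradient descent on arbitrary samples

Fix $z_1,\dots,z_n$ with $|z_i|\le1$. Let $R^*:=\inf R$ and $T_t:=\sum_{j<t}\eta_j$, and consider only times with $T_t>0$. Both losses satisfy

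$$
0<\ell''\le\ell'\le\ell\le\exp,\qquad\text{and}\qquad\ell(r)\ge e^r/2\quad\text{for }r\le0. \tag{1}
$$

For $\ell_{\log}$, these follow from $\frac s{(1+s)^2}\le\frac s{1+s}\le\ln(1+s)\le s$ with $s=e^r$.

### 3.1 Structure of the sample

Given a partition $(I_S,I_c)$ of $\{1,\dots,n\}$, let $S:=\operatorname{span}\{z_i:i\in I_S\}$. Split the sum defining $R$ accordingly, as $R=R_S+R_c$. Note that $R_S(w)=R_S(\Pi_Sw)$.

**Theorem 3.1.** Exactly one partition has the following two properties, and it does not depend on $\ell$.

1. **(Separable part.)** If $I_c\neq\emptyset$, the polytope $P:=\operatorname{conv}\{\Pi_\perp z_i:i\in I_c\}$ avoids the origin. Write its point of least norm as $\gamma\bar u$, where $|\bar u|=1$ and $0<\gamma\le1$. Then
$$
\min_{i\in I_c}\langle z_i,\bar u\rangle=\gamma,
\qquad\text{and}\qquad
\min_{i\in I_c}\langle z_i,p\rangle\le\gamma\langle\bar u,p\rangle\quad\text{for all }p\in S^\perp. \tag{2}
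$$

2. **(Strongly convex part.)** On $S$, the function $R_S$ has compact sublevel sets and is strongly convex on each of them. Its unique minimizer $\bar v\in S$ satisfies $R_S(\bar v)=R^*$.

By (2), $\bar u$ is the unique maximum margin unit vector for the projected examples in $I_c$, and $\gamma$ is its margin. The proof is in Appendix B, which also checks that the partition is JT's. When $I_c=\emptyset$, read $\bar u$ and $1/\gamma$ as zero.

### 3.2 Convergence of the empirical risk

**Theorem 3.2.** The GD iterates satisfy

$$
R(w_t)-R^*\le\epsilon_t:=\frac{e^{|\bar v|}}t+\frac{|\bar v|^2+\ln(t)^2/\gamma^2}{2T_t},
\qquad
|w_t|\le\frac{2\ln t}\gamma+2|\bar v|+\sqrt{2e^{|\bar v|}}.
$$

The first bound is part 1 of Theorem 1.2. The proof has two ingredients, both of which are used again in Section 3.3. The first is immediate from $\ell\le\exp$ and (2): if $I_c\ne\emptyset$, then

$$
R_c(v+r\bar u)\le e^{|v|-\gamma r}\qquad\text{for }v\in S,\ r\ge0. \tag{3}
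$$

The second is the usual descent inequality.

**Lemma 3.3.** For every $j$, $R(w_{j+1})\le R(w_j)-\frac{\eta_j}2|\nabla R(w_j)|^2$. Consequently $R(w_j)\le1$ and $\sum_j|w_{j+1}-w_j|^2\le2$.

Appendix C proves the lemma and the theorem.

### 3.3 Convergence of the parameters

By Theorem 3.1, the set $V:=\{v\in S:R_S(v)\le1\}$ is compact, and it contains $\bar v$. Let $B:=\max_{v\in V}|v|$, let $\lambda>0$ be a modulus of strong convexity of $R_S$ on $V$, and put $K:=1+B+\ln(2n)$.

**Theorem 3.4.** Let $w\in\{w_t,\bar w_t\}$.

1. $|\Pi_Sw|\le B$ and $|\Pi_Sw-\bar v|^2\le2\epsilon_t/\lambda$.

2. If $I_c\ne\emptyset$, then
$$
\gamma|\Pi_\perp w|\ge\ln(1/\epsilon_t)-K
\qquad\text{and}\qquad
\Big|\frac w{|w|}-\bar u\Big|^2\le\frac{10K}{\gamma|w_t|}.
$$

3. If in addition $\eta_j\ge1/\sqrt{j+1}$ for all $j$, then $|\Pi_\perp w|=\Theta(\ln t)$, and for every $t\ge2$,
$$
\Big|\frac w{|w|}-\bar u\Big|^2\le\frac{64\,(K+\ln(1/\gamma))}{\ln t}.
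$$

The step sizes in part 3 have $T_t\ge\sqrt t$, so part 2 of Theorem 1.2 follows. So do the more detailed rates of JT's Theorem 3.6, namely $O\big(\frac{\ln n+\ln|w_t|}{\gamma^2|w_t|}\big)$ and $O\big(\frac{\ln n+\ln\ln t}{\gamma^2\ln t}\big)$. The constants there depend on $|\bar v|$ and $\lambda$, and here $B\le|\bar v|+\sqrt{2/\lambda}$. For separable data, $B=0$.

*Proof of part 1.* Since $R_S(\Pi_Sw)\le R(w)\le R(w_t)\le1$, the point $\Pi_Sw$ lies in $V$. Strong convexity and Theorem 3.2 give $\frac\lambda2|\Pi_Sw-\bar v|^2\le R_S(\Pi_Sw)-R^*\le\epsilon_t$. ∎

From now on $I_c\ne\emptyset$. Decompose any $w$ orthogonally as

$$
w=v+a\bar u+b,\qquad v:=\Pi_Sw,\qquad a:=\langle w,\bar u\rangle,
$$

and set $C:=(2B+\ln(2n))/\gamma$. The next lemma is the main step.

**Lemma 3.5.** If $|v|\le B$ and $a\ge0$, then

$$
R_c(w)\ge\frac{e^{-\gamma a-B}}{2n} \tag{4}
$$

and

$$
\langle-\nabla R(w),b\rangle\le C\,\langle-\nabla R(w),\bar u\rangle. \tag{5}
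$$

*Proof.* By (2) with $p=a\bar u+b$, some $i\in I_c$ has $\langle z_i,w\rangle\le\gamma a+B$. By (1), the loss on this example is at least $\ell(-\gamma a-B)\ge e^{-\gamma a-B}/2$. This proves (4).

Let $w':=v+(a+C)\bar u$. Then $R_S(w')=R_S(w)$, while (3) and (4) give

$$
R_c(w')\le e^{B-\gamma(a+C)}=\frac{e^{-\gamma a-B}}{2n}\le R_c(w).
$$

By convexity, $0\ge R(w')-R(w)\ge\langle\nabla R(w),C\bar u-b\rangle$, which is (5). ∎

**Lemma 3.6.** Each $w\in\{w_t,\bar w_t\}$ satisfies $|w|=|w_t|$, $a>0$, and $|b|^2\le2Ca+2$.

*Proof.* The margin $\langle z_i,\bar u\rangle$ is zero on $I_S$ and positive on $I_c$. Since $\ell'>0$,

$$
\langle-\nabla R(w),\bar u\rangle>0\qquad\text{for all }w\in\mathbb R^d. \tag{6}
$$

Let $a_j,b_j$ be the components of $w_j$. By (6), $a_j$ is nondecreasing from $a_0=0$, and $a_t>0$. Together with part 1, this shows that (5) applies at every iterate. Therefore

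$$
|b_{j+1}|^2-|b_j|^2
=2\eta_j\langle-\nabla R(w_j),b_j\rangle+|b_{j+1}-b_j|^2
\le2C(a_{j+1}-a_j)+|w_{j+1}-w_j|^2 .
$$

Summing and using Lemma 3.3 gives $|b_t|^2\le2Ca_t+2$.

Now take $w=\bar w_t$. By (6) the gradient never vanishes, so optimality over the ball forces $|w|=|w_t|$ and $-\nabla R(w)=\mu w$ for some $\mu>0$. Then (6) says $a>0$, and (5) says $|b|^2\le Ca$. ∎

*Proof of parts 2 and 3 of Theorem 3.4.* Since $R_S\ge R^*$, we have $R_c(w)\le R(w)-R^*\le\epsilon_t$. Taking logarithms in (4) gives

$$
\gamma|\Pi_\perp w|\ge\gamma a\ge\ln(1/\epsilon_t)-K .
$$

Let $\theta:=\big|w/|w|-\bar u\big|^2=2-2a/|w|$. As $0<a\le|w|$, we have $\theta\le2$, and Lemma 3.6 gives

$$
\theta\le2-\frac{2a^2}{|w|^2}=\frac{2|v|^2+2|b|^2}{|w|^2}\le\frac{2B+4C}{|w|}+\frac4{|w|^2}.
$$

If $|w|\ge1$, this is at most $10K/(\gamma|w|)$. If $|w|<1$, the same bound follows from $\theta\le2$. This proves part 2.

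For part 3, the inequalities $T_t\ge\sqrt t$, $|\bar v|\le B$ and $\ln(t)^2\le9t^{1/4}$ give $\epsilon_t\le7e^B\gamma^{-2}t^{-1/4}$. Part 2 then yields

$$
\tfrac14\ln t\le\gamma|\Pi_\perp w|+3K+2\ln(1/\gamma).
$$

With the norm bound of Theorem 3.2, this shows $|\Pi_\perp w|=\Theta(\ln t)$. Finally, multiply the display by $\theta$, and use $\theta\gamma|w|\le10K$ and $\theta\le2$. The result is $\frac14\theta\ln t\le16K+4\ln(1/\gamma)$. ∎

## 4 Open problems

**The sharp directional rate.** Lemma 3.6 gives $|b_t|=O(\sqrt{\ln t})$. For separable data and constant steps, Soudry et al. (2018) obtain $O(\ln\ln t)$. Does an equally short argument give that bound for every sample?

**Directions of SGD iterates.** Inequality (5) concerns the full gradient and can fail for a single example. Can it be combined with a martingale bound to extend Theorem 3.4 to SGD?

## A Proofs for Section 2

*Proof of Theorem 2.1.* Let $u:=L\bar u$ and $X_j:=\eta_jf_j(w_j)\ge0$. By (1) and $\ell_{\log}'\le1$, we have $f_j(u)\le1/t$ and $|g_j|^2\le f_j(w_j)$. Convexity of $f_j$ gives

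$$
|w_{j+1}-u|^2-|w_j-u|^2\le2\eta_j\big(f_j(u)-f_j(w_j)\big)+\eta_j^2|g_j|^2\le\frac2t-X_j .
$$

Hence, for every $s\le t$,

$$
|w_s-u|^2+\sum_{j<s}X_j\le L^2+2 .
$$

In particular $|w_s|\le2L+2$, and so $X_j\le|w_j|+\ln2\le M:=2L+3$ for $j<t$.

Let $\mathbb E_j$ denote expectation given $z_0,\dots,z_{j-1}$, and put $m_j:=\mathbb E_jX_j=\eta_j\mathcal R(w_j)$. Since $e^{-x}\le1-x/2$ on $[0,1]$,

$$
\mathbb E_j\,e^{-X_j/M}\le1-\frac{m_j}{2M}\le e^{-m_j/(2M)}.
$$

By the tower property, $\mathbb E\exp\big(\sum_{j<t}(m_j-2X_j)/(2M)\big)\le1$. Markov's inequality now shows that, with probability at least $1-\delta$,

$$
\sum_{j<t}m_j\le2\sum_{j<t}X_j+2M\ln(1/\delta)\le2L^2+4+2M\ln(1/\delta).\qquad∎
$$

## B Proofs for Section 3.1

As in JT, Theorem 3.1 holds for every $C^2$ loss with $\ell''>0$ and $\lim_{r\to-\infty}\ell(r)=0$. Such a loss is positive, increasing and unbounded.

*Proof of Theorem 3.1.* Let $Q$ be the cone of nonnegative combinations of $z_1,\dots,z_n$. Define the subspace $S:=Q\cap(-Q)$, let $I_S:=\{i:z_i\in S\}$, and let $I_c$ be the complement. Then:

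$$
\text{if }s=\sum_ic_iz_i\in S\text{ with all }c_i\ge0,\text{ then }c_k=0\text{ for every }k\in I_c. \tag{7}
$$

Indeed, if $c_k>0$ then $-c_kz_k=-s+\sum_{i\ne k}c_iz_i\in Q$, so $z_k\in S$. By (7), every vector of $S$ is a nonnegative combination of $\{z_i:i\in I_S\}$. In particular, these examples span $S$.

*Separable part.* If $0\in P$, some convex combination of $\{z_i:i\in I_c\}$ lies in $S$, contradicting (7). The point of least norm $\gamma\bar u$ satisfies $\langle q-\gamma\bar u,\bar u\rangle\ge0$ for all $q\in P$, so $\langle z_i,\bar u\rangle\ge\gamma$ on $I_c$. For $p\in S^\perp$, the number $\langle\gamma\bar u,p\rangle$ is a weighted average of the $\langle z_i,p\rangle$ with $i\in I_c$, and so is at least their minimum. This proves (2), the equality following from $p=\bar u$.

*Strongly convex part.* Let $0\ne v\in S$. Write $-v$ as a nonnegative combination of $\{z_i:i\in I_S\}$ and take the inner product with $v$. This shows $\langle z_i,v\rangle<0$ for some $i\in I_S$, so $R_S\to\infty$ along every ray in $S$. The sublevel sets in $S$ are thus closed, convex and contain no ray, hence are compact.

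The Hessian $\frac1n\sum_{i\in I_S}\ell''(-\langle z_i,v\rangle)z_iz_i^\top$ is continuous and positive definite on $S$. This gives strong convexity on each sublevel set, and a unique minimizer $\bar v$. Finally, $R\ge R_S\ge R_S(\bar v)$ everywhere, and $R(\bar v+r\bar u)\to R_S(\bar v)$ as $r\to\infty$. So $R^*=R_S(\bar v)$.

*Uniqueness.* Take any partition with the two properties. Call $u$ admissible if $\langle z_k,u\rangle\ge0$ for all $k$. For admissible $u$, the function $R_S$ is bounded on $\{r\Pi_Su:r\ge0\}$, so compactness forces $\Pi_Su=0$. Thus $\langle z_i,u\rangle=0$ on $I_S$. On the other hand, $\bar u$ is admissible and has $\langle z_i,\bar u\rangle>0$ on $I_c$. Therefore $i\in I_c$ exactly when some admissible $u$ has $\langle z_i,u\rangle>0$. This criterion involves only the sample, and it is JT's definition of the partition. ∎

## C Proofs for Section 3.2

*Proof of Lemma 3.3.* We have $R(w_0)=\ell(0)\le1$. Suppose inductively that $R(w_j)\le1$, and assume $g:=\nabla R(w_j)\ne0$, since otherwise the step is trivial. Put $\phi(s):=R(w_j-sg)$. By (1), $\phi''\le|g|^2\phi$.

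Let $\sigma$ be the largest $s\in[0,1]$ with $\phi(s)\le\phi(0)$. It is positive because $\phi'(0)=-|g|^2<0$. On $[0,\sigma]$, convexity gives $\phi\le1$, so $\phi''\le|g|^2$ and

$$
\phi(s)\le\phi(0)-s|g|^2+\tfrac12s^2|g|^2\le\phi(0)-\tfrac12s|g|^2 .
$$

In particular $\phi(\sigma)<\phi(0)$, which forces $\sigma=1$. Taking $s=\eta_j$ proves the descent inequality. Since $\eta_j\le1$, it implies $|w_{j+1}-w_j|^2\le2(R(w_j)-R(w_{j+1}))$, and these terms sum to at most $2$. ∎

*Proof of Theorem 3.2.* Let $u:=\bar v+\bar u\ln(t)/\gamma$. Then $|u|^2=|\bar v|^2+\ln(t)^2/\gamma^2$, and $R(u)\le R^*+e^{|\bar v|}/t$ by (3). For $j<t$, convexity and Lemma 3.3 give

$$
\begin{aligned}
|w_{j+1}-u|^2-|w_j-u|^2
&\le2\eta_j\big(R(u)-R(w_j)\big)+2\eta_j\big(R(w_j)-R(w_{j+1})\big)\\
&\le2\eta_j\big(R(u)-R(w_t)\big).
\end{aligned}
$$

Summing over $j<t$,

$$
|w_t-u|^2+2T_t\big(R(w_t)-R^*\big)\le|u|^2+\frac{2T_te^{|\bar v|}}t=2T_t\epsilon_t .
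$$

Both terms on the left are nonnegative. Dropping the first gives the risk bound. Dropping the second and using $T_t\le t$ gives $|w_t|\le2|u|+\sqrt{2e^{|\bar v|}}$, which implies the norm bound. ∎
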